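# Criterion Space Search for Mixed Integer Programs with p Objectives: the Optimal Exponent Is p − 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Criterion space methods find the nondominated frontier of a mixed integer linear program by solving single-objective integer programs (IPs) with linear constraints on the objective values. For two objectives, the Boxed Line Method solves a number of IPs that is linear in the size of the frontier. We determine the optimal exponent for every fixed number $p\ge3$ of objectives. Suppose that the frontier of a bounded rational instance meets at most $n$ slices and can be partitioned into at most $n$ relatively open simplices. Then, for every $\epsilon>0$, it can be found exactly with $O(n^{p-2+\epsilon}L^{c})$ IPs, where $L$ bounds the bit length of the inequalities describing the slices and $c$ depends only on $p$ and $\epsilon$. Conversely, any criterion space method that treats the instance as a black box needs $\Omega(n^{p-2})$ IPs, already for $L=O(\log n)$. Only IP solves are counted: the work between them is finite, but is not shown to be polynomial.

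**Keywords:** multiobjective, mixed integer programming, criterion space search, oracle complexity

## 1 Introduction

A criterion space method computes the *nondominated frontier (NDF)* of a multiobjective program by repeatedly asking a single-objective solver to search a convex region of objective values. The subproblems have the same variables as the original model, and their number is the usual measure of a method's cost. The basic question is how this number must grow with the size $n$ of the NDF and the number $p$ of objectives.

For pure integer programs, the NDF is a finite set and good bounds are known. Linearly many IPs suffice for two objectives (e.g., Boland et al. 2015a) and for three (Dächert and Klamroth 2015). In general, $O(n^{\lfloor p/2\rfloor})$ suffice (Klamroth et al. 2015). These results rest on a description of the unexplored region as a union of a few boxes.

With continuous variables, the NDF has polyhedral pieces of many dimensions, and no such description exists. Following the methods of Boland et al. (2015b) and Soylu and Yıldız (2016), Perini et al. (2017) gave the first bound for this setting. Under a mild nondegeneracy assumption, their recursive Boxed Line Method solves $O(n)$ IPs when $p=2$.

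For more objectives, exact algorithms include those of Pettersson and Ozlen (2019) and Fallah et al. (2023). Bökler et al. (2021) bound the number of solver calls needed to find the convex hull of the dominated region. We know of no published result that determines, for $p\ge3$, how many IPs the complete mixed integer NDF requires.

We settle the exponent of $n$ for all $p\geq3$. Our contributions are as follows.

1. We give a deterministic method, the *Largest Region Method*, that finds the exact NDF with $O(n^{p-2+\epsilon}L^{c})$ IPs (Theorem 3). The size $n$ and the bit length $L$ are defined in Section 2; $L$ is polynomial in the input length. No general position assumption is needed.
2. We prove that every black box criterion space method needs $\Omega(n^{p-2})$ IPs, even with randomization and no-good constraints (Theorem 4). In particular, from five objectives on, mixed integer programs require polynomially more IPs than pure integer programs with frontiers of the same size.
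3. The main step is a geometric theorem. All but volume $\gamma$ of the bounded region left undominated by the NDF can be covered by $O(n^{p-2+\epsilon}\log^c(1/\gamma))$ convex subsets (Theorem 2). A direct construction gives $O(n^{p-1})$. That larger exponent is optimal if the $n$ pieces of the NDF may overlap (Proposition 1).

These are results on the number of solver calls. Our method adds one constraint per known slice to each IP, and it chooses the constraints by a finite search that may take exponential time. Formulations that encode nonconvex regions with extra binary variables, such as that of Sylva and Crema (2004), are outside the model.

The geometry has several predecessors. The boundary of the dominated region is a Voronoi surface for a simplicial distance function. Near-quadratic bounds on the number of faces are known for polyhedral Voronoi diagrams in three dimensions, which corresponds to $p=4$ (Chew et al. 1998, Koltun and Sharir 2004). A face count does not by itself bound the number of convex pieces (Chazelle 1984). Our construction combines the vertex-sensitive hierarchical cuttings of Chazelle (1993) with the separate treatment of objects that cross a cell completely, as in Paterson and Yao (1990). In place of simplices it uses Macbeath regions (Macbeath 1952), arranged as in Abdelkader and Mount (2018). The lower bound uses separated families of flats that form a grid in projection, as do Chazelle (1984) and Aronov (2002).

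Section 2 fixes the model. Section 3 describes the method and reduces its analysis to a covering problem, which Section 4 solves. Section 5 constructs the hard instances.

## 2 Definitions

We consider the *multiobjective mixed integer linear program*
$$\min_{x\in\mathbb X}\ z(x):=(z_1(x),\dots,z_p(x)),\tag{1}$$
where $z$ is affine, $\mathbb X$ is the nonempty, bounded set of mixed integer points of a polyhedron, and all data are rational. We scale the objectives so that $\mathcal Y:=z(\mathbb X)\subseteq[0,1]^p$. A *slice* is the polytope of objective vectors obtained by fixing the integer variables.

A point $y\in\mathcal Y$ is *nondominated* if no other $y'\in\mathcal Y$ satisfies $y'\le y$. These points form the NDF, $\mathcal N$. Write $K^\uparrow:=K+\mathbb R^p_+$ and $\mathcal U:=\mathcal Y^\uparrow$. Since $\mathcal Y$ is compact, $\mathcal U=\mathcal N^\uparrow$.

The NDF has *size at most $n$* if it meets at most $n$ slices and is the disjoint union of at most $n$ relatively open simplices, of any dimensions. For $p=2$, a frontier with $n$ line segments in the sense of Perini et al. (2017) has size $O(n)$.

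Let $L\ge2$ be such that, for every slice $Y$, the polyhedron $Y^\uparrow$ is described by inequalities whose data are integers of absolute value at most $2^L$. By Cramer's rule, $L$ can be taken polynomial in the encoding length of (1).

A *criterion space method* is given $p$ and $L$, and learns about the instance by solving IPs
$$\min\{\lambda^Tz(x):\ z(x)\in R,\ x\in\mathbb X\},\tag{2}$$
for vectors $\lambda$ and polyhedra $R$ of its choice. The solver reports infeasibility or returns an arbitrary optimal solution. The slice of that solution can be computed by linear programming, and we treat it as then known. The method must output $\mathcal N$. It is enough to find slices whose sets $Y^\uparrow$ have union $\mathcal U$, since $\mathcal N$ is the set of minimal points of this union.

Let $B:=[0,2]^p$. We call $B\setminus\mathcal U$ the *search region*. For $\gamma>0$, let $\kappa(\gamma)\ge1$ be the least number of compact convex subsets of the search region that cover all of it except for volume at most $\gamma$.

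Throughout, $\mathbf 1$ is the all-ones vector, and implied constants depend only on $p$ and $\epsilon$.

## 3 Largest Region Method

The method always searches a convex region with nearly the largest possible unexplored volume. This extends the familiar rule of processing the largest box first.

### 3.1 Initialization

The method maintains two sets, both initially empty. The set $V$ is the union of $Y^\uparrow$ over the known slices $Y$. The set $E$ is the union of the regions found to be infeasible. The unexplored set is $W:=B\setminus(V\cup E)$. The stopping threshold comes from the following lemma.

**Lemma 1.** *There is a number $\delta=2^{-O(L)}$, computable from $p$ and $L$, such that whenever $V\ne\mathcal U$, the set $(B\cap\mathcal U)\setminus V$ contains a closed simplex of volume at least $\delta$.*

*Proof.* If $V\ne\mathcal U$, some $y\in\mathcal Y$ lies outside the closed set $V$. Points slightly larger than $y$ in every coordinate form an open subset of $(B\cap\mathcal U)\setminus V$.

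Consider the arrangement of the hyperplanes describing $B$ and all sets $Y^\uparrow$. Membership in each of these sets is constant on each open cell, so some open cell lies in $(B\cap\mathcal U)\setminus V$. Choose $p+1$ affinely independent vertices of its closure. By Cramer's rule, their coordinates have denominators $2^{O(L)}$, so they span a simplex of volume at least $2^{-O(L)}$. Shrink it by one half about its centroid. ■

### 3.2 Main Loop

A region is *admissible* if it has the form
$$R=\{z\in B:\ \lambda_Y^Tz\le\beta_Y\text{ for each known slice }Y\},$$
where $\lambda_Y\ge0$, $\mathbf 1^T\lambda_Y=1$ and $\beta_Y<\min_{y\in Y}\lambda_Y^Ty$. Admissible regions miss $V$. By strict separation, every compact convex subset of $B\setminus V$ lies in an admissible region.

Let $\mu$ be the supremum of $\operatorname{vol}(R\cap W)$ over admissible $R$. Each iteration proceeds as follows.

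1. Choose an admissible $R$ with $\operatorname{vol}(R\cap W)\ge\mu-\delta/4$.
2. If $\operatorname{vol}(R\cap W)<\delta/2$, stop and return the minimal points of $V$.
3. Solve (2) for this $R$ with $\lambda=\mathbf 1$. If it is infeasible, add $R$ to $E$. Otherwise, add $Y^\uparrow$ to $V$, where $Y$ is the slice of the returned solution.

Step 1 needs no IP. Rounding $\lambda_Y$ to a grid, and lowering $\beta_Y$ enough to keep admissibility, loses volume at most proportional to the mesh. With $s$ known slices, it therefore suffices to search a finite grid of coefficients whose mesh is a small constant times $\delta/(s+1)$.

### 3.3 Complexity in Terms of Covers

The analysis follows that of the greedy algorithm for set cover (Lovász 1975).

**Theorem 1.** *Let $p\geq2$. If $s$ slices meet $\mathcal N$, the Largest Region Method returns $\mathcal N$ after at most $s+O(L\,\kappa(\delta/4))$ IPs.*

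*Proof.* An admissible region is closed under decreasing coordinates within $B$. Hence a feasible IP in Step 3 returns a nondominated point. This point is outside $V$, so its slice is new, and there are at most $s$ feasible IPs. For the same reason, an infeasible region misses all of $\mathcal U$, so $E\cap\mathcal U=\emptyset$.

When the method stops, $\mu<\delta$. If $V\neq\mathcal U$, the simplex of Lemma 1 would lie in $W$ and give $\mu\ge\delta$. Thus the output is correct.

It remains to count infeasible IPs. Let $\omega:=\operatorname{vol}(B\setminus(\mathcal U\cup E))$ just before one of them, and write $\kappa=\kappa(\delta/4)$. This IP reduces $\omega$ by $v:=\operatorname{vol}(R\cap W)$. Steps 1 and 2 give $\omega\ge v\ge\delta/2$ and $v\ge\mu/2$.

One of the $\kappa$ covering sets contains volume at least $(\omega-\delta/4)/\kappa\ge\omega/(2\kappa)$ of $W$. It misses $V$, so $\mu\ge\omega/(2\kappa)$. Each infeasible IP therefore multiplies $\omega$ by at most $1-1/(4\kappa)$. Since $\omega$ starts at no more than $2^p$, there are $O(\kappa\log(2^{p+1}/\delta))=O(\kappa L)$ of them. ■

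The method never constructs the cover. We may therefore use full knowledge of $\mathcal N$ when bounding $\kappa$.

## 4 Convex Covers of the Search Region

Put $d:=p-1$, and assume $d\ge2$. We use the volume-preserving coordinates
$$w=\pi(z):=(z_1-z_p,\dots,z_d-z_p),\qquad t=z_p.$$
The direction $\mathbf 1$ is then vertical, and $\pi(B)\subseteq D:=[-2,2]^d$.

Fix closed simplices $\sigma_1,\dots,\sigma_n$, put $U_i:=\sigma_i^\uparrow$, and assume that
$$\sigma_i\cap U_j=\emptyset\qquad\text{for all }i\ne j.\tag{3}$$
Section 4.4 obtains such simplices from the NDF. Each $U_i$ is the epigraph of a convex piecewise linear function $f_i:\mathbb R^d\to\mathbb R$ with $O(1)$ pieces. Let $f:=\min_if_i$.

If $f$ is concave on a convex set $Q$, the region below $f$ over $Q$ is convex. Our task is to cover nearly all of $D$ by few such sets $Q$.

### 4.1 Ridges and Crossings

A *ridge* is a $(d-1)$-dimensional face $F$ of some $U_i$. There are $O(n)$ ridges. The projection $\pi(F)$ spans a hyperplane $H_F$ of $\mathbb R^d$. Ridges are the only obstacles to concavity, in the following sense.

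**Lemma 2.** *Let $g$ be continuous and concave on a convex set $Q$. If $f_i\ge g$ on $Q\cap\pi(F)$ for every ridge $F$ of $U_i$, then $\min(g,f_i)$ is concave on $Q$.*

*Proof.* Let $\zeta>0$. Near a point of a projected ridge, $\min(g-\zeta,f_i)$ equals $g-\zeta$. Near any other point, $f_i$ is affine. So $\min(g-\zeta,f_i)$ is locally concave on $Q$, and hence concave. Let $\zeta\to0$. ■

A *crossing* is a set of $d$ ridges whose hyperplanes meet in a single point $w\in D$ that belongs to all $d$ projections. Its *top* is the highest of the $d$ ridge points over $w$. Its *level* is the number of sets $U_j$ containing the top.

There can be on the order of $n^d$ crossings, but (3) forces most of them to have high level. To show this, we use the theorem that the lower envelope of $N$ simplices of dimension $j$ in $\mathbb R^{j+1}$ has $O(N^j\alpha(N))$ faces, where $\alpha$ is the inverse Ackermann function (Edelsbrunner 1989).

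**Lemma 3.** *For $m\ge1$, there are $O(m\,n^{d-1}\alpha(n))$ crossings of level at most $m$.*

*Proof.* We may assume $m\le n$. Only $O(n^{d-1})$ crossings contain two ridges of the same $U_i$, so we disregard those.

Fix a ridge $F$ of $U_i$, and consider the remaining crossings whose top $v$ lies on $F$. Since $d\ge2$, the point $v$ belongs to some $U_j$ with $j\neq i$. By (3), $v\notin\sigma_i$. Bounded faces of $U_i$ lie in $\sigma_i$, so $F$ is unbounded. Its recession cone is a face of $\mathbb R^p_+$ and thus contains a coordinate vector $e$. Fix one such $e$ for $F$.

We work in the $(d-1)$-dimensional space $\operatorname{aff}F$, with $e$ as the upward direction. For each ridge $F'$ whose hyperplane is not parallel to $H_F$, define the *piece*
$$\Gamma_{F'}:=\{z\in\operatorname{aff}F:\ \pi(z)\in D,\ z\in F'+\mathbb R_+\mathbf 1\}.$$
This is a polytope of constant complexity within a hyperplane of $\operatorname{aff}F$. The top $v$ of a crossing is a transversal intersection of $d-1$ pieces.

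If $F'$ is a ridge of $U_j$, then $\Gamma_{F'}\subseteq U_j$. So if this piece meets the ray $v-\mathbb R_+e$, then $v\in U_j$. For a crossing of level at most $m$, the ray therefore meets only $O(m)$ pieces.

Cover each piece by the relative interiors of $O(1)$ simplices of dimension $d-2$ that lie in its hyperplane and very close to it. Then perturb the simplices slightly into general position. Transversal intersections persist, and a ray that missed a piece misses its simplices. Hence distinct crossings of level at most $m$ give distinct vertices, each defined by $d-1$ simplices and with $O(m)$ simplices below it.

We count these vertices by the sampling argument of Clarkson and Shor (1989). Keep each simplex independently with probability $1/(2m)$. Each such vertex appears on the lower envelope of the sample with probability $\Omega(m^{-(d-1)})$. That envelope has $O((n/m)^{d-2}\alpha(n))$ vertices in expectation; for $d=2$ it has at most one. So $F$ carries $O(m\,n^{d-2}\alpha(n))$ of the crossings. Summing over the $O(n)$ ridges proves the lemma. ■

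### 4.2 Subdivision Subroutine

The next lemma resembles a cutting of a set of hyperplanes. Its extra feature is property (d), which controls sets of codimension two. This property is the reason for using Macbeath regions.

We use the zone theorem of Aronov et al. (1993). In an arrangement of $N$ hyperplanes in $\mathbb R^j$, the cells that meet the boundary of a convex set have $O(N^{j-1}\log N)$ faces in total, with a constant that depends only on $j$.

**Lemma 4.** *Let $Q\subseteq D$ be compact and convex, and let $m\ge1$, $r\ge2$ and $0<\eta\le1/2$. Let $\mathcal H$ be a family of at most $m$ hyperplanes, with repetitions allowed. Let $X$ be the number of $d$-element subfamilies that meet in a single point lying in $Q$. Then, for some $\Lambda=O(\log^{2d+1}(r/\eta))$, there are compact convex subsets of $Q$, called children, with the following properties.*

- *(a) They cover every point of $Q$ at distance at least $\eta$ from all members of $\mathcal H$, and no point lies in more than $32^d$ children.*
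- *(b) Each child meets at most $m/(2r)$ members of $\mathcal H$.*
- *(c) The number of children is at most $\Lambda\,(r^{d-1}+(r/m)^dX)\le2\Lambda r^d$.*
- *(d) For every hyperplane $H$ and every convex $A\subseteq H$, at most $\Lambda r^{d-2}$ children meet both $A$ and $H\setminus A$.*

*Proof.* **The sample.** Select each member of $\mathcal H$ independently with probability $\min(1,Cr\log r/m)$, for a large constant $C$. By the net theorem of Haussler and Welzl (1987) and Markov's inequality, some outcome has all three of the following properties.

- It has $O(r\log r)$ members.
- It meets every ellipsoid that is met by more than $m/(2r)$ members of $\mathcal H$.
- It contains $O((r\log r/m)^dX)$ of the subfamilies counted by $X$.

Add the facet hyperplanes of $[-3,3]^d$ to this sample, and work inside that cube. Represent each sampled hyperplane by an affine function $h$ with unit gradient. Call a point *$\eta$-far* if $|h|\ge\eta$ there for every $h$.

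**The children.** For $u,v$ in the same open cell of the sampled arrangement, let
$$\rho(u,v):=\max_h\left|\ln\frac{h(u)}{h(v)}\right|,$$
and let $\rho=\infty$ between different cells. This is a metric on each cell, and its closed balls are convex polytopes. Put $\tau:=1/(8d)$. Choose a maximal $\tau$-separated set of $\eta$-far points of $D$, called *centers*. The children are the nonempty intersections of $Q$ with the closed $\tau$-balls about the centers. By maximality they cover the $\eta$-far points of $Q$. All their points are $(\eta/2)$-far.

Consider the centrally symmetric convex body
$$M(x):=\{y:\ |h(x+y)-h(x)|\le|h(x)|\text{ for every }h\}.$$
If a center $u$ satisfies $\rho(u,x)\le2\tau$, then $u+(\tau/8)M(x)$ lies in the open $\tau/2$-ball about $u$. These translates are therefore disjoint. They all lie in the $3\tau$-ball about $x$, which is contained in $x+4\tau M(x)$. Comparing volumes shows that
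$$\text{at most }32^d\text{ centers are within distance }2\tau\text{ of any point.}\tag{4}$$
This completes (a).

By John's theorem, there is an ellipsoid $\mathcal E$ with $\mathcal E\subseteq M(u)\subseteq\sqrt d\,\mathcal E$. The $\tau$-ball about $u$ lies in $u+2\tau M(u)\subseteq u+\frac12\mathcal E$. This last ellipsoid misses the sample, which proves (b).

**A counting estimate.** A *flag* of a polytope is a chain of faces, one of each dimension. Let $G$ be a flat of dimension $j\in\{d-1,d\}$ that lies in no sampled hyperplane. Take any collection of open cells of the arrangement induced on $G$ within the cube, and suppose their closures have $\varphi$ flags in total. We claim that
$$\begin{gathered}\text{a }(\tau/2)\text{-separated set of }(\eta/4)\text{-far points in these cells}\\ \text{has }O(\varphi\log^{d+1}(1/\eta))\text{ elements.}\end{gathered}\tag{5}$$

Subdivide the cells barycentrically into $\varphi$ simplices. The points with some barycentric coordinate below $\theta$ have total $j$-volume $O(\theta)$. Around each point $x$ of the separated set, $G$ contains a Euclidean ball of radius $\Omega(\eta)$ on which $\rho(x,\cdot)\le\tau/8$. Take $\theta$ to be a small constant times $\eta^d$. Then this ball contains a point $x'$ whose barycentric coordinates are all at least $\theta$.

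Classify $x'$ by its simplex and by the logarithms of its barycentric coordinates, rounded down to multiples of $\tau/8$. There are $O(\varphi\log^{d+1}(1/\eta))$ classes. On a simplex, each $|h|$ is a nonnegative linear combination of the barycentric coordinates. Hence two points of one class are within distance $\tau/8$, and the points they came from are within $3\tau/8<\tau/2$. So each class is used at most once, which proves (5).

The zone theorem now gives a consequence for any convex set $A\subseteq G$:
$$\begin{gathered}\text{a }\tau\text{-separated set of }(\eta/2)\text{-far points in cells that meet the}\\ \text{boundary of }A\text{ in }G\text{ has }O(r^{j-1}\log^{2d+1}(r/\eta))\text{ elements.}\end{gathered}\tag{6}$$
To see this, perturb the hyperplanes so that the induced arrangement is simple. For a small enough perturbation, the finitely many points remain $(\tau/2)$-separated and $(\eta/4)$-far, and their cells still meet the boundary. A simple $j$-polytope has $j!$ flags per vertex. Thus (5) applies with $\varphi=O((r\log r)^{j-1}\log r)$.

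**Properties (c) and (d).** To count a collection of children, choose a point in each and pass to a maximal $\tau$-separated subset of these points. By (4), this reduces their number by a factor of at most $32^d$.

For (c), apply this to all children. Points whose open cell is not contained in $Q$ are counted by (6), with $j=d$ and $A=Q$. The other points lie in cells with all vertices in $Q$. Given a flag $F_0\subset\dots\subset F_d$ of such a cell, choose for each $i\ge1$ a sampled hyperplane containing $F_{i-1}$ but not $F_i$. These $d$ hyperplanes meet exactly in $F_0\in Q$. In their given order, they determine the flag up to $2^d$ choices of sides. The cells in question therefore have $O((r\log r/m)^dX)$ flags, and (5) gives the first bound in (c). The second follows from $X\le m^d$.

For (d), a child that meets both $A$ and $H\setminus A$ contains a point of the boundary of $A$ in $H$. If there is such a child, $H$ is not a sampled hyperplane. Choose these boundary points and apply (6) with $G=H$ and $j=d-1$. ■

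### 4.3 Recursive Construction

We apply Lemma 4 recursively. A *node* is a compact convex set $Q\subseteq D$ together with a *ceiling*, which is a continuous concave function $g\ge f$ on $Q$. For a ridge $F$ of $U_i$, define
$$A_F:=\{w\in Q\cap\pi(F):\ f_i(w)<g(w)\}.$$
This set is convex, because $f_i$ is affine on $\pi(F)$. The ridge is *live* at the node if $A_F\ne\emptyset$. A live ridge is *long* if $A_F=Q\cap H_F$, and *short* otherwise.

To *lower* the ceiling, replace $g$ by its minimum with all those $f_i$ that have no live ridge. By Lemma 2, the result is again a ceiling. Lowering creates no new live ridge.

After lowering at a node with few live ridges, all crossings of live ridges have low level, so Lemma 3 applies. However, lowering can turn long ridges into short ones, which are more expensive. We balance the two effects by lowering only at every $q$th step of a recursion of depth $q^2$.

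**Lemma 5.** *Fix an integer $q\ge1$ and let $0<\eta\le1/2$. There are*
$$O_q\!\left(n^{d-1+4/q}\log^{2q^2(2d+1)}(n/\eta)\right)$$
*compact convex subsets of $D$, on each of which $f$ is concave, that cover all points of $D$ at distance at least $\eta$ from every $H_F$.*

*Proof.* Let $n_0=O(n)$ be $n$ plus the number of ridges, and set
$$r:=2n_0^{1/q^2},\qquad m_k:=\tfrac12r^{\,q^2-k}\quad(0\le k\le q^2).$$
Then $m_0\ge n_0$, $m_k\ge1$ for $k<q^2$, and $m_{q^2}=1/2$. We build a tree in which each node at depth $k$ has at most $m_k$ live ridges. The root is $D$, with a large constant as its ceiling.

Consider a node at depth $k<q^2$. If $q$ divides $k$, first lower its ceiling. Call the node *light* if it then has at most $m_k/(2r)$ short ridges, and *heavy* otherwise. Apply Lemma 4 with $m=m_k$ to the following family:

- at a light node, the hyperplanes of the long ridges;
- at a heavy node, the hyperplanes of all live ridges.

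The children inherit the ceiling. In both cases, Lemma 4(b) shows that each child has at most $m_k/r=m_{k+1}$ live ridges.

At depth $q^2$ no ridge is live. Lowering the ceiling there produces $f$, so $f$ is concave on each such node. By Lemma 4(a), these nodes cover the required points. It remains to count them.

Let $P_k$ be the number of nodes at depth $k$. Let $S_k$ be the total number of short ridges at these nodes, after any lowering at depth $k$. Let $X_k$ be the sum of the quantities $X$ over the light nodes at depth $k$. Take $\Lambda=O(\log^{2d+1}(n/\eta))$ large enough for Lemma 4, and large enough to exceed both $32^d$ and the factor $O(\alpha(n))$ in Lemma 3.

**Nodes.** There are at most $2rS_k/m_k$ heavy nodes at depth $k$. By Lemma 4(c),
$$P_{k+1}\le\Lambda\left(r^{d-1}P_k+4r^{d+1}\frac{S_k}{m_k}+\Big(\frac r{m_k}\Big)^dX_k\right).\tag{7}$$

**Short ridges.** Suppose that $q$ does not divide $k+1$. A ridge that is short at a child was then short at its parent, and the child meets both the parent's set $A_F$ and $H_F\setminus A_F$. Lemma 4(d) gives
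$$S_{k+1}\le\Lambda r^{d-2}S_k.\tag{8}$$
At every depth we also have $S_k\le m_kP_k$.

**Crossings.** A subfamily counted by $X$ at a light node consists of long ridges. It is therefore a crossing, and its top lies strictly below the ceiling. That ceiling was last lowered at a depth $k'>k-q$, and lies on or below all but at most $m_{k'}\le r^qm_k$ of the functions $f_i$. So the crossing has level at most $r^qm_k$. By Lemma 4(a), it is counted at no more than $\Lambda^k$ nodes of depth $k$. Lemma 3 gives
$$X_k\le\Lambda^{k+1}r^qm_k\,n^{d-1}.\tag{9}$$

**Solving the recurrence.** Put
$$a_k:=\frac{P_k}{r^{k(d-1)}},\qquad b_k:=\frac{S_k}{m_k\,r^{k(d-1)}}.$$
Since $m_kr^k=m_0\ge n$, inequalities (7)–(9) imply
$$a_{k+1}\le\Lambda\left(a_k+4r^2b_k+\Lambda^{k+1}r^{q+1}\right),\qquad b_k\le a_k,$$
and $b_{k+1}\le\Lambda b_k$ unless $q$ divides $k+1$. We claim that
$$a_k\le(6\Lambda^2)^k\,r^{\,q+1+2\lceil k/q\rceil},\qquad b_k\le(6\Lambda^2)^k\,r^{\,q+1+2\lfloor k/q\rfloor}.$$

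Both bounds hold for $k=0$, since $a_0=1$. Assume them for $k$. The bound on $a_{k+1}$ follows because $\lceil(k+1)/q\rceil=\lfloor k/q\rfloor+1$. If $q$ divides $k+1$, the bound on $b_{k+1}$ follows from $b_{k+1}\le a_{k+1}$. Otherwise it follows from $b_{k+1}\le\Lambda b_k$.

Taking $k=q^2$ gives
$$P_{q^2}\le(6\Lambda^2)^{q^2}r^{\,q^2(d-1)+3q+1}=O_q\!\left(\Lambda^{2q^2}n^{d-1+4/q}\right),$$
as required. ■

### 4.4 Complexity of the Largest Region Method

**Theorem 2.** *Fix $p\ge3$ and $\epsilon>0$. There is a constant $c$ such that, if $\mathcal N$ is the disjoint union of $n$ relatively open simplices, then*
$$\kappa(\gamma)=O\!\left(n^{p-2+\epsilon}\log^c(1/\gamma)\right)\qquad\text{for }0<\gamma\le\tfrac12.$$

*Proof.* Let $\eta$ be a small constant times $\gamma/n$. Shrink the closure of each simplex by the factor $1-\eta$ about its centroid. This gives disjoint closed simplices $\sigma_i\subseteq\mathcal N$. Distinct nondominated points are incomparable, so (3) holds.

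Write $\mathcal U$ as the epigraph of a function $f_{\mathcal U}$. Shrinking changes each coordinate by at most $\eta$, and $\mathcal U=\mathcal N^\uparrow$. Hence $f_{\mathcal U}\le f\le f_{\mathcal U}+\eta$.

Apply Lemma 5 with $q=\lceil8/\epsilon\rceil$. For each resulting set $Q$, take
$$\{(w,t)\in B:\ w\in Q,\ t\le f(w)-2\eta\}.$$
This set is compact and convex, and it misses $\mathcal U$.

An uncovered point of the search region either projects to within $\eta$ of one of the $O(n)$ hyperplanes $H_F$, or satisfies $f(w)-2\eta<t<f(w)$. Such points have total volume $O(n\eta)\le\gamma$. Finally, $d-1=p-2$ and $4/q\le\epsilon/2$, and the powers of $\log n$ are $O(n^{\epsilon/2})$. ■

**Theorem 3.** *Fix $p\ge3$ and $\epsilon>0$. There is a constant $c$ such that, on every instance of (1) whose NDF has size at most $n$, the Largest Region Method returns the exact NDF after $O(n^{p-2+\epsilon}L^c)$ IPs.*

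*Proof.* Combine Theorems 1 and 2, using $s\le n$ and $\log(4/\delta)=O(L)$. ■

## 5 Instance Generation

### 5.1 A Matching Lower Bound

The lower bound holds for more powerful subproblems than (2). The region $R$ may be any closed convex set, and the objective may be any finite convex function of $z(x)$. The method may also add *no-good constraints* that exclude integer vectors returned earlier, as do Soylu and Yıldız (2016) and Perini et al. (2017).

**Theorem 4.** *Fix $p\ge3$. Suppose that a criterion space method, possibly randomized and with the extensions above, returns the NDF with probability at least $2/3$ on every instance. Then its worst-case number of IPs is $\Omega(n^{p-2})$ on instances whose NDF has size at most $n$ and for which $L=O(\log n)$.*

*Proof.* Let $T$ be a positive integer. We describe the instances in the cube $B_T:=[-4p^2T,4p^2T]^p$, which is afterwards scaled to $[0,1]^p$.

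**The base instance.** For $1\le k\le p-2$ and $0\le i\le T$, define the *plate*
$$P_{k,i}:=\{z:\ \mathbf 1^Tz=0,\ \ z_p=k,\ \ z_k=4pi,\ \ 0\le z_j\le4pT\text{ for }j\le p-2\}.$$
The plates are pairwise disjoint, and each is affinely a cube of dimension $p-3$. The base instance has one integer vector for each $(k,i,\ell)$ with $0\le\ell\le T^{p-2}$. Its slice is
$$B_T\cap\big(P_{k,i}+\ell\,T^{-(p-2)}e_p\big)^\uparrow.$$
Its NDF is the union of the plates, and only the slices with $\ell=0$ meet it. So the NDF has size $O(T)$.

**Witnesses.** For each $(i_1,\dots,i_{p-2})\in\{1,\dots,T\}^{p-2}$, define a *witness* $y$ by
$$y_j=4pi_j-2p\quad(j\le p-2),\qquad y_1+\dots+y_{p-1}=0,\qquad y_p=p.$$
No witness belongs to $\mathcal U$. Indeed, suppose $z\le y$ with $z\in P_{k,i}$. Then $\sum_{j<p}(y_j-z_j)=k$, so $0\le y_k-z_k\le k<2p$. But $y_k-z_k$ is an odd multiple of $2p$, a contradiction.

A witness also dominates no point of a plate, since $y_p>k$. Adding a witness as one more slice therefore adds exactly one point to the NDF. These $T^{p-2}$ variants and the base instance all have big-$M$ formulations with $O(1)$ variables and constraints, and $L=O(\log T)$.

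Two distinct witnesses differ in some coordinate $k\le p-2$. The segment between them then contains a point $y$ with $y_k=4pi$ for an integer $i$. Lowering $y_{p-1}$ by $k$ and replacing $y_p$ by $k$ gives a point of $P_{k,i}$. Since $y_p\geq k+1$, the point $y$ belongs to slice $(k,i,\ell)$ for every $\ell$.

During the first $T^{p-2}$ IPs, no-good constraints cannot exclude all these slices. Throughout that time, any convex set that misses the remaining slices contains at most one witness.

**Counting IPs.** Suppose the method always solves at most $J<T^{p-2}$ IPs. Run it on the base instance, with a fixed rule for choosing among optimal solutions. For each IP, consider the points of $R$ with objective value strictly better than the answer, or all of $R$ if the IP is infeasible. This set is convex and misses the remaining slices, so it contains at most one witness. Call that witness *tested*.

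If a witness is never tested, every answer is also valid for the variant containing it, and the method can be given the same answers there. Some witness is tested with probability at most $J/T^{p-2}$. The base instance and its variant have different NDFs, and each is output correctly with probability at least $2/3$. Hence $J/T^{p-2}\ge1/3$. Taking $T=\Theta(n)$ proves the theorem. ■

### 5.2 Overlapping Pieces

Perini et al. (2017) count the pieces of each slice separately and allow them to overlap. For $p=2$, passing to disjoint pieces costs only a constant factor. For larger $p$, allowing overlaps changes the exponent.

**Proposition 1.** *Fix $p\ge2$. Consider instances whose NDF meets at most $n$ slices and is a union of at most $n$ relatively open simplices, not necessarily disjoint. The Largest Region Method solves $O(n^{p-1}L)$ IPs on these instances. Every criterion space method needs $\Omega(n^{p-1})$ IPs in the worst case, already for $L=O(\log n)$.*

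*Proof.* Define the functions $f_i$ from the closures of the simplices, so that $\mathcal U$ is the epigraph of $f$. The $O(n)$ hyperplanes $H_F$ divide $D$ into $O(n^{p-1})$ convex cells. On each cell every $f_i$ is affine, so $f$ is concave. Thus $\kappa(\gamma)=O(n^{p-1})$ for all $\gamma>0$, and Theorem 1 applies.

For the lower bound, use the plates
$$\{z:\ \mathbf 1^Tz=0,\ \ z_k=4i,\ \ 0\le z_j\le4T\text{ for }j<p\},\qquad 1\le k<p,\quad 0\le i\le T,$$
extended upward within $B_T$. Use the $T^{p-1}$ witnesses with $y_j=4i_j-2$ for $j<p$ and $\mathbf 1^Ty=1$.

A plate point $z\le y$ would have $0\le y_k-z_k\le1$, which is impossible. No witness dominates a plate point, because its coordinate sum is larger. The segment between two witnesses contains a point $y$ with some $y_k=4i$, and then $y-e_p$ lies on a plate. The counting argument of Theorem 4 applies unchanged. ■

Theorems 3 and 4 show that, for each fixed $p\geq3$, the worst-case number of IPs for an NDF of size $n$ is $n^{p-2}$, up to a factor $n^\epsilon$ and a polynomial in the bit length. We do not know whether these two factors can be removed in general. Nor do we know whether the same exponent can be reached, for every $p$, with a constant number of added constraints per IP and polynomial work between IPs.
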